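# A Short Proof of the Compute Efficiency Lower Bounds for Stochastic Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic heavy ball (HB) and accelerated SGD (ASGD) can use large batches to shorten training, but gradient noise limits how fast they contract. For consistent linear regression with Gaussian covariates, Morwani, Meterez, Nair and Kakade (2026) showed that the contraction gap of HB at batch size $B$ is at most a constant times $\min\{B\lambda_{\min}/\operatorname{Tr}(H),\ \kappa^{-1/2}\}$. They also gave a bound for ASGD under power-law spectra.

We prove both theorems at full strength from one elementary lemma about a scalar recursion. The lemma is proved by taking the mean of the recursion, and then by squaring it and summing over time. No secular equation, Perron–Frobenius theory, renewal equation or stability test is needed. For ASGD, the argument gives an explicit bound for every spectrum.

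## 1 Introduction

Most optimizers used to train neural networks combine minibatch gradients with momentum. On a quadratic with condition number $\kappa$ and exact gradients, heavy ball (Polyak, 1964) reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$. With one sample per step this gain can disappear (Kidambi et al., 2018), although ASGD recovers part of it (Jain et al., 2018). The value of momentum therefore depends on the batch size.

Morwani et al. (2026) quantified this dependence through lower bounds that hold in finite dimension and for all hyperparameters. Their proofs analyze the eigenvalues of the operator that propagates the covariance of the iterates. We show that it is enough to follow the algorithm from one convenient starting point.

### 1.1 Contributions

Let $s^*(H,B)$ be the best contraction factor of a method for data covariance $H$ and batch size $B$. Serial runtime scales as $1/(1-s^*)$, and compute efficiency (CE) as $(1-s^*)/B$. The task is to bound the gap $1-s^*$ from above.

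> **The HB lower bound follows from two moments of a scalar recursion.**

The first moment bounds the gap in terms of the hyperparameters. The second moment, summed over time, bounds the total gradient noise from above by a multiple of the total risk. Minibatch sampling bounds the same noise from below by another multiple of the total risk. Cancelling the risk gives the required cap on the step size. The complete proof is Appendix A.

> **The same lemma handles ASGD, for arbitrary spectra.**

After a change of variables, each coordinate of ASGD obeys the same scalar recursion. The power-law theorem then follows by choosing one index. Table 1 compares the two arguments.

| Step | Morwani et al. (2026) | This paper |
|---|---|---|
| Noise cannot improve the rate | Krein–Rutman theorem and comparison of operators | $(\mathbb Eu)^2\le\mathbb Eu^2$ |
| Deterministic constraints | Jury test; separate real and complex root cases | One identity for the two roots |
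| Stochastic step-size cap | Kronecker resolvent, secular equation, location of its roots | Square and sum |
| ASGD | Second secular equation, split of the spectrum, two-parameter optimization | Same lemma, triangle inequality, one choice of index |

*Table 1: The steps of the original proofs and their replacements.*

## 2 Related Work

**Acceleration with Noisy Gradients.** Theorem 1 and Corollaries 1 and 2 below are results of Morwani et al. (2026). We keep their plan of combining deterministic rate bounds with a stochastic step-size cap, but use none of their lemmas. Earlier, Kidambi et al. (2018) constructed instances on which HB fails to accelerate at batch size one. Lee et al. (2022) proved a small-batch lower bound for HB in a proportional limit, using a Volterra equation.

**Divergence thresholds.** Step-size caps of the kind we need are known. Velikanov et al. (2023) bound the effective learning rate of HB by computing the generating function of the loss. Yarotsky and Velikanov (2025) treat general methods with memory through a propagator expansion. Wang et al. (2026) obtain critical learning rates for HB and Nesterov momentum from a renewal equation. These approaches first represent the loss trajectory through a noise kernel and then estimate the mass of that kernel. Our proof needs neither step.

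**Origin of the ingredients.** Lemma 1(b) is a time-summed version of the classical variance formula for a stationary AR(2) process, in the factored form given by the Durbin–Levinson recursion (Brockwell and Davis, 1991). Mohammadi et al. (2022) use stationary variances to prove tradeoffs between rate and *additive* noise for two-step momentum methods. They work with the standard look-ahead form that we use in Section 4.2, and their Remark 2 contains the stationary analogue of our inequality (8). The view of look-ahead as a curvature-dependent momentum parameter also appears in Wang et al. (2026). Our contribution is the direct route from these elementary facts to the lower bounds, together with the arbitrary-spectrum form of Theorem 2.

## 3 Background and Preliminaries

**Definitions.** Each step draws $B\ge1$ fresh samples $x\sim\mathcal N(0,H)$ with labels $\langle w^*,x\rangle$. We work in an eigenbasis of $H$, so that

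$$
H=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_{\max}=\lambda_1\ge\dots\ge\lambda_d=\lambda_{\min}>0,\qquad \kappa=\lambda_1/\lambda_d .
$$

A *power-law spectrum* satisfies $c_1i^{-a}\le\lambda_i\le c_2i^{-a}$ with $a>1$, and in that case we write $L=c_2/c_1$. The all-ones vector is $\mathbf 1$. Sums over $t$ run over $t\ge0$.

**Background.** Let $e_t=w_t-w^*$. The minibatch gradient $g_t$ is the batch average of $x\langle x,e_t\rangle$. For $\eta>0$, $\beta\in[0,1)$ and $\zeta\ge0$, ASGD is

$$
\mu_t=\beta\mu_{t-1}+(1-\beta)g_t,\qquad w_{t+1}=w_t-\eta(\mu_t+\zeta g_t). \tag{1}
$$

HB is the case $\zeta=0$.

Write $g_t=He_t+\xi_t$, and let $\mathbb E_t$ denote expectation given everything before the batch of step $t$. The Gaussian fourth-moment formula $\mathbb E[\langle x,e\rangle^2xx^\top]=(e^\top He)H+2Hee^\top H$ gives

$$
\mathbb E_t[\xi_t\xi_t^\top]=\tfrac1B\big((e_t^\top He_t)H+He_te_t^\top H\big).
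$$

In particular,

$$
\mathbb E_t\,\xi_t=0,\qquad \mathbb E_t\,\xi_{t,i}^2\ \ge\ \frac{\lambda_i}{B}\,e_t^\top He_t . \tag{2}
$$

## 4 Compute Efficiency Lower Bounds

The second moment $\Sigma_t=\mathbb E[z_tz_t^\top]$ of the state $z_t=(e_t,\ e_t+\eta\mu_{t-1})$ evolves by a linear map, $\Sigma_{t+1}=\mathcal T(\Sigma_t)$. Let $\rho(\mathcal T)$ be its spectral radius and let $\alpha=1-\rho(\mathcal T)$. The optimal contraction factor $s^*(H,B)$ is the infimum of $\rho(\mathcal T)$ over the hyperparameters of the method.

Since we seek upper bounds on $\alpha$, we assume throughout that $\alpha\in(0,1]$. For every deterministic start we have $\mathbb E\|z_t\|^2=\operatorname{Tr}\mathcal T^t(z_0z_0^\top)$, and hence

$$
\limsup_{t\to\infty}\big(\mathbb E\|z_t\|^2\big)^{1/t}\le1-\alpha . \tag{3}
$$

When $e_0\ne0$, it follows that

$$
R:=\sum_t\mathbb E[e_t^\top He_t],
$$

which is twice the total risk, is positive and finite.

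Morwani et al. (2026) state their theorems for a simplified operator, in which the noise covariance is $\frac1B(e_t^\top He_t)H$ (or twice this, in some of their displays). That operator is the second-moment map of (1) when $\xi_t$ is conditionally a centered Gaussian with this covariance. Properties (2) and (3) still hold, and they are all we use about the noise and about $\mathcal T$. Our results therefore cover both the exact operator and the simplified one.

### 4.1 Heavy Ball

Set $c=\eta(1-\beta)$ and $e_{-1}=e_0+\eta\mu_{-1}$. Eliminating the buffer from (1) gives, in each coordinate,

$$
e_{t+1,i}=(1+\beta-c\lambda_i)\,e_{t,i}-\beta\,e_{t-1,i}-c\,\xi_{t,i}. \tag{4}
$$

**Theorem 1 (HB lower bound).** *For every $H\succ0$ and $B\ge1$, HB satisfies*

$$
s^*(H,B)\ \ge\ 1-\min\left\{\frac{8B\lambda_{\min}}{\operatorname{Tr}(H)},\ \frac4{\sqrt\kappa}\right\}.
$$

This is Theorem 1 of Morwani et al. (2026), with explicit constants. Up to a factor of two, the terms in the minimum cross at $B^{\rm crit}_{\rm HB}=\operatorname{Tr}(H)\sqrt\kappa/\lambda_{\max}$. At every batch size, the CE of HB is at most $8\lambda_{\min}/\operatorname{Tr}(H)$, which is the SGD scale.

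For power-law spectra, $\lambda_{\min}/\operatorname{Tr}(H)\le1/\kappa\le Ld^{-a}$, which gives the following.

**Corollary 1 (HB on power-law spectra).** *For a power-law spectrum, HB satisfies*

$$
s^*(H,B)\ge1-8L\min\{Bd^{-a},\ d^{-a/2}\}.
$$

*The two terms cross at $B=d^{a/2}$.*

Theorem 1 is proved in Appendix A.

### 4.2 Accelerated SGD

We first put ASGD in look-ahead form. Define

$$
u_t=e_t+\frac{\eta\zeta\beta}{1-\beta}\,\mu_{t-1},\qquad c=\eta(1+\zeta)(1-\beta),\qquad \nu=\frac{\zeta\beta}{(1+\zeta)(1-\beta)}\ge0 .
$$

Since $\beta(\mu_t-\mu_{t-1})=(1-\beta)(g_t-\mu_t)$, we have $u_{t+1}-u_t=-\eta(1+\zeta)\mu_t$. Define $u_{-1}$ so that this also holds at $t=-1$. Then

$$
e_t=(1+\nu)u_t-\nu u_{t-1},\qquad u_{t+1}-u_t=\beta(u_t-u_{t-1})-c\,g_t . \tag{5}
$$

Substituting $g_t=He_t+\xi_t$ gives a recursion of the same shape as (4):

$$
u_{t+1,i}=(1+q_i-p_i)\,u_{t,i}-q_i\,u_{t-1,i}-c\,\xi_{t,i},\qquad p_i=c\lambda_i,\quad q_i=\beta-\nu p_i . \tag{6}
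$$

**Theorem 2 (ASGD lower bound for arbitrary spectra).** *For every $H\succ0$, $B\ge1$ and $k\in\{1,\dots,d\}$, ASGD satisfies*

$$
s^*(H,B)\ \ge\ 1-\min\left\{\frac{8B\lambda_{\min}}{k\lambda_k}+4\sqrt{\frac{B}{k\kappa}},\ \ \frac4{\sqrt\kappa}\right\}.
$$

**Corollary 2 (ASGD on power-law spectra).** *For a power-law spectrum, ASGD satisfies*

$$
s^*(H,B)\ \ge\ 1-14L\,\min\left\{B\,d^{-\frac{a^2}{2a-1}},\ \ B^{\frac a{2a-1}}d^{-\frac{a^2}{2a-1}},\ \ d^{-a/2}\right\}.
$$

The three terms are the three regimes in Theorem 2 of Morwani et al. (2026). Both statements are proved in Appendix B.

**Compute-serial runtime tradeoff.** The last two terms in Corollary 2 cross at $B^{\rm crit}_{\rm ASGD}=d^{1/2}$. The ASGD bound thus saturates at a batch size $d^{(a-1)/2}$ times smaller than the HB bound does, which recovers Corollary 2 of Morwani et al. (2026).

## 5 Discussion and Conclusions

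Minibatch noise is bounded below by a multiple of the risk, and a contracting momentum method can absorb only a limited amount of noise per unit of risk. Comparing these two quantities after summing over time avoids any spectral analysis of the covariance operator. Gaussianity enters only through (2), so the results hold for any covariate distribution with finite fourth moments that satisfies (2).

Like the original theorems, our results are lower bounds on the spectral radius, and the critical batch sizes are the points at which these bounds saturate. We do not prove matching upper bounds.

## A Heavy Ball Analysis

### A.1 Helper Lemma

**Lemma 1.** *Let $p,q\in\mathbb R$ and $\alpha\in(0,1]$. Let $u_{-1}=0$, $u_0=1$ and*

$$
u_{t+1}=(1+q-p)\,u_t-q\,u_{t-1}+n_t, \tag{7}
$$

*where $n_t$ is square integrable and $\mathbb E[n_t\mid u_0,\dots,u_t]=0$. If $\limsup_t(\mathbb Eu_t^2)^{1/t}\le1-\alpha$, then:*

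*(a) $|q|<1$ and $\ \alpha^2\le\alpha(1-q)\le4p\le16$;*

*(b) $\sum_t\mathbb En_t^2\le2p(1-q)\sum_t\mathbb Eu_t^2$.*

*Proof.* (a) Let $r,r'\in\mathbb C$ be the roots of $z^2-(1+q-p)z+q$, so that $q=rr'$ and $p=(1-r)(1-r')$. Then (7) reads $u_{t+1}-r'u_t=r(u_t-r'u_{t-1})+n_t$, and so

$$
\mathbb E[u_t-r'u_{t-1}]=r^t .
$$

Since $(\mathbb Eu_t)^2\le\mathbb Eu_t^2$, this forces $|r|\le\sqrt{1-\alpha}\le1-\alpha/2$. By symmetry the same holds for $r'$. Hence $|q|\le1-\alpha$. Also $0<p\le4$, because the roots are real or conjugate and lie in the open unit disk. Finally,

$$
\frac{1-q}{p}=\frac1{1-r}+\frac{r'}{1-r'}\le\frac1{1-|r|}+\frac1{1-|r'|}\le\frac4\alpha .
$$

(b) Put $\theta=1-p/(1+q)$. Then (7) reads

$$
u_{t+1}-\theta q\,u_t=(\theta u_t-q\,u_{t-1})+n_t .
$$

Square, take expectations and sum over $t$. The cross term with $n_t$ vanishes, and the series converge by the decay hypothesis. Thus

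$$
\begin{aligned}
\sum_t\mathbb En_t^2&=\sum_t\mathbb E(u_{t+1}-\theta q\,u_t)^2-\sum_t\mathbb E(\theta u_t-q\,u_{t-1})^2\\
&\le\sum_t\mathbb E\big[(u_t-\theta q\,u_{t-1})^2-(\theta u_t-q\,u_{t-1})^2\big]\\
&=(1-\theta^2)\sum_t\mathbb E\big[u_t^2-q^2u_{t-1}^2\big]\ =\ (1-\theta^2)(1-q^2)\sum_t\mathbb Eu_t^2 .
\end{aligned}
$$

The inequality holds because shifting the index in the first sum only adds the term $u_0^2$. To finish, use $1-\theta^2\le2(1-\theta)=2p/(1+q)$ and $1-q^2>0$. ∎

### A.2 Proof of Theorem 1

Start HB from $e_0=\mathbf 1$ and $\mu_{-1}=-\mathbf 1/\eta$, so that $e_{-1}=0$. By (2), (3) and (4), Lemma 1 applies to coordinate $i$ with $p=c\lambda_i$, $q=\beta$ and $n_t=-c\,\xi_{t,i}$, where $c=\eta(1-\beta)$.

Bound the total noise from below by (2) and from above by part (b):

$$
\frac{c^2\operatorname{Tr}(H)}{B}\,R\ \le\ c^2\sum_{i,t}\mathbb E\,\xi_{t,i}^2\ \le\ 2c(1-\beta)\,R .
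$$

Cancelling $R$ gives $\eta\le2B/\operatorname{Tr}(H)$. Part (a), at $i=d$ and at $i=1$, now gives

$$
\alpha\le\frac{4c\lambda_d}{1-\beta}=4\eta\lambda_d\le\frac{8B\lambda_d}{\operatorname{Tr}(H)},\qquad\qquad \alpha^2\le4c\lambda_d=\frac{4c\lambda_1}{\kappa}\le\frac{16}\kappa .
$$

These bounds do not depend on $\eta$ or $\beta$, so they hold for $1-s^*(H,B)$. ∎

## B Accelerated SGD Analysis

Start ASGD from $e_0=(1+\nu)\mathbf 1$ and $\mu_{-1}=-\mathbf 1/(\eta(1+\zeta))$, so that $u_0=\mathbf 1$ and $u_{-1}=0$. The vector $u_t$ is a fixed linear function of $z_t$, so it inherits the decay (3). Lemma 1 therefore applies to each coordinate of (6).

### B.1 A stochastic step-size cap

Let $U_i=\sum_t\mathbb Eu_{t,i}^2$. In the norm $\big(\sum_t\mathbb E(\cdot)^2\big)^{1/2}$, the sequences $(u_{t,i})_t$ and $(u_{t-1,i})_t$ both have length $\sqrt{U_i}$. By (5) and the triangle inequality, $(e_{t,i})_t$ has length at least $(1+\nu)\sqrt{U_i}-\nu\sqrt{U_i}=\sqrt{U_i}$. Hence

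$$
\sum_i\lambda_iU_i\le R . \tag{8}
$$

By (2) and Lemma 1(b), $c^2\lambda_iR/B\le2c\lambda_i(1-q_i)U_i$. Equivalently,

$$
\frac{p_i}{1-q_i}\,R\le2B\lambda_iU_i . \tag{9}
$$

Summing over $i$, using (8) and cancelling $R$, we obtain

$$
\sum_{i=1}^d\frac{p_i}{1-q_i}\le2B . \tag{10}
$$

### B.2 Proof of Theorem 2

As for HB, Lemma 1(a) gives $\alpha^2\le4p_d=4p_1/\kappa\le16/\kappa$.

For the other bound, the ratio $p_i/(1-q_i)=p_i/(1-\beta+\nu p_i)$ increases with $p_i$. Keeping the first $k$ terms of (10) therefore gives $kp_k\le2B(1-q_k)$. Since $\nu p_1=\beta-q_1\le2$, we also have

$$
1-q_k=1-\beta+\nu p_k\le(1-q_d)+2\lambda_k/\lambda_1 . \tag{11}
$$

Combine these two inequalities and divide by $kp_k=kp_d\lambda_k/\lambda_d$. Then apply Lemma 1(a) at $i=d$:

$$
1\ \le\ \frac{2B\lambda_d}{k\lambda_k}\cdot\frac{1-q_d}{p_d}+\frac{4B}{k\kappa}\cdot\frac1{p_d}\ \le\ \frac{8B\lambda_d}{k\lambda_k}\cdot\frac1\alpha+\frac{16B}{k\kappa}\cdot\frac1{\alpha^2}.
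$$

For $X,Y\ge0$, the inequality $\alpha^2\le X\alpha+Y^2$ implies $\alpha\le X+Y$. This proves the theorem. ∎

### B.3 Proof of Corollary 2

We have $\lambda_d/\lambda_k\le L(k/d)^a$ and $1/\kappa\le Ld^{-a}$. The third bound thus follows from $\alpha\le4/\sqrt\kappa$.

For the second bound, put $K=(d^a/B)^{1/(2a-1)}\le d$, so that

$$
Bd^{-a}=K^{1-2a},\qquad K^{-a}=B^{\frac a{2a-1}}d^{-\frac{a^2}{2a-1}} .
$$

If $K<1$, then $\alpha\le1\le K^{-a}$. Otherwise take $k=\lfloor K\rfloor\in[K/2,K]$ in Theorem 2:

$$
\alpha\le8LK^{1-2a}k^{a-1}+4\sqrt{LK^{1-2a}/k}\le\big(8L+4\sqrt{2L}\big)K^{-a}\le14L\,K^{-a}.
$$

The first bound follows from the second, since $B^{a/(2a-1)}\le B$ for $B\ge1$. ∎

**Remark (formal values $B<1$).** A batch has at least one sample, but the simplified operator is defined for every real $B>0$. The linear regime extends to $B<1$ as follows.

Multiplying (7) by $u_t$, taking expectations and summing gives $\sum_t\mathbb E[u_tu_{t-1}]=\theta\sum_t\mathbb Eu_t^2$. In coordinate $1$, (5) then yields

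$$
\frac R{\lambda_1}\ge\sum_t\mathbb Ee_{t,1}^2=\Big(1+\frac{2\nu(1+\nu)p_1}{1+q_1}\Big)U_1\ge\nu^2p_1U_1 .
$$

Together with (9), this gives $(\nu p_1)^2\le2B(1-\beta+\nu p_1)$, so $\nu p_1\le\max\{1-\beta,\,4B\}$. We may therefore replace (11) by $1-q_k\le2(1-q_d)+4B\lambda_k/\lambda_1$. The rest of Appendix B.2 gives

$$
\alpha\le2B\Big(\frac{8\lambda_d}{k\lambda_k}+\frac4{\sqrt{k\kappa}}\Big).
$$

The bracket is the expression bounded in Appendix B.3 at batch size one. Hence $\alpha\le28L\,B\,d^{-a^2/(2a-1)}$.
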